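# Polynomial-Time Approximation Schemes for Euclidean Survivable Network Design with Bounded Pairwise Requirements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ points in $\mathbb{R}^d$ and a requirement $r_{uv}\in\{0,1,\dots,k\}$ for every pair of points. We seek a cheapest simple graph on these points with $r_{uv}$ internally vertex-disjoint (or edge-disjoint) paths between each $u$ and $v$. Points without requirements serve as optional Steiner points. Czumaj, Lingas, and Zhao gave a polynomial-time approximation scheme (PTAS) for requirements of the form $r_{uv}=\min\{r_u,r_v\}$ with all $r_v\le 2$.

We show that neither the special form nor the bound 2 is needed. For all constants $d$ and $k$, both versions of the problem have a deterministic PTAS. When $r_{uv}=\min\{r_u,r_v\}$, we also give a randomized scheme running in time $n(\log n)^{\mathcal O(1)}$. The exponents in both running times depend on $d$, $k$, and the accuracy.

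## 1 Introduction

In the *survivable network design problem* one has to buy links between given sites so that each pair $u,v$ stays connected after fewer than $r_{uv}$ failures. We study the geometric version, in which the sites are points in $\mathbb R^d$ and a link costs its length. Links join input points only, and each link can be bought once.

The approximation schemes of Czumaj, Lingas, and Zhao [16] for this problem rest on two assumptions. The first is that every point $v$ has a *connectivity type* $r_v$, and $r_{uv}=\min\{r_u,r_v\}$. Points of one type are then interchangeable, so a dynamic program need not remember which point wants to reach which.

The second assumption is that $r_v\le 2$. In this range, a multigraph with the required edge-connectivity can be converted at no extra cost into a simple graph with the required vertex-connectivity [16, Lemma 2]. Edges may therefore be duplicated and rerouted freely. The conversion fails for type 3: on four collinear points with unit gaps, the tripled path costs 9 and the only simple solution costs 10. Auxiliary vertices are no easy remedy either, since one of high degree may be impossible to remove cheaply [16, Remark 8]. For larger types, [16] accordingly treats only edge-connectivity in multigraphs.

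We ask whether the existence of a PTAS depends on either assumption. *Is there a PTAS when every pair of points has its own bounded requirement, vertices may fail, and neither parallel edges nor new points are allowed?*

### 1.1 New contributions

We answer the question affirmatively for every constant dimension $d$ and every constant bound $k$ on the requirements. Our results hold for both vertex- and edge-connectivity.

First, we keep the connectivity types but allow $r_v\in\{0,\dots,k\}$. For constant $d,k,\varepsilon$, we find in time $n(\log n)^{\mathcal O(1)}$ a feasible simple graph whose expected cost is at most $1+\varepsilon$ times the optimum (Theorem 10). To our knowledge, no PTAS was known even for making a given subset of the points 3-vertex-connected in the plane.

Next, we allow arbitrary $r_{uv}\in\{0,\dots,k\}$ and obtain a deterministic PTAS (Theorem 14). As far as we know, this is new already for $k=2$.

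Each result has one main ingredient. The first is to work with two kinds of edges, where a connected set of edges of the second kind stands for a complete graph. Such edges can branch through a single point without making it a cut vertex. Realizing them costs a factor $k(k+1)$, but we need only an $\mathcal O(\varepsilon)$ fraction of the total length to be of this kind. No spanner and no filtering of Steiner points is used.

The second ingredient lets the dynamic program treat nearby terminals alike, although being joined by $j$ vertex-disjoint paths is not a transitive relation. We show that a constant number of short connections and of exceptional terminals per region suffices.

### 1.2 Related works

Czumaj and Lingas gave approximation schemes for a uniform constant requirement, both with freely placed Steiner points [13] and for spanning subgraphs [14, 15]. Pairwise requirements with $k=1$ form the Steiner forest problem. It has a PTAS in the plane by Borradaile, Klein, and Mathieu [6], and in doubling metrics by Chan, Hu, and Jiang [9] and by Bartal and Gottlieb [2]. These papers and [16] are the closest to ours. Several of them are faster than our schemes on the cases they cover.

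For planar graphs, schemes are known for edge-connectivity types up to 3 when edges may be duplicated [5, 7], and for spanning problems with bounded cost ratio [20]. For general costs, ratio 2 is known for edge-connectivity [18], and for element-connectivity and vertex requirements at most 2 [17]. For arbitrary vertex requirements, the ratio is $\mathcal O(k^3\log n)$ with general costs [11] and $\mathcal O(\log k)$ with metric costs [10]. Constant ratios are known for metric subset $k$-connectivity [10] and for $k$-connected spanning subgraphs [3].

We borrow several ideas. The shifted dissection and the charging of repairs to hyperplane crossings are due to Arora [1]. Paying separately for badly cut objects is familiar from [12], and Lemma 5 is a weak analogue of the packing property of optimal tours [4]. Grouping terminals by subregions comes from [6], and choosing the subregion size adaptively comes from [9]. Lemma 11 uncrosses minimal deficient sets, in the spirit of work on source location [19]. Dynamic programming for vertex-connectivity across small boundaries appears in [8, 14].

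**Organization of the paper.** Section 2 fixes the terminology. Section 3 deals with connectivity types and Section 4 with pairwise requirements. Section 5 lists extensions and limitations.

## 2 Definitions

Throughout, $d$ and $k$ are constants and $\varepsilon\le\frac12$ is a power of two. The notation $\mathcal O(\cdot)$ hides factors depending on $d$ and $k$ only, while $\mathcal O_\varepsilon(\cdot)$ may also depend on $\varepsilon$. We prove ratios $1+\mathcal O(\varepsilon)$, which suffices after rescaling $\varepsilon$. We use the real RAM with the floor function. The length of an edge $e$ is $|e|$, and $c(E)$ is the total length of an edge set $E$.

**Definition 1. (Survivable network design problem)** *The input consists of a set $P$ of $n$ points in $\mathbb R^d$, a set $F\subseteq P$ of* fallible *points, and symmetric integer requirements $0\le r_{uv}\le\min\{k,n-1\}$ for $u\ne v$. Points $u,v$ are* $j$-connected *in a graph if they are joined by $j$ edge-disjoint paths, no two of which share a point of $F\setminus\{u,v\}$. A simple graph on $P$ is* feasible *if every pair $u,v$ is $r_{uv}$-connected. The task is to find a feasible graph of minimum cost, denoted* OPT.

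The choices $F=P$ and $F=\emptyset$ give the vertex- and edge-connected versions. Taking for $F$ the points without requirements gives element-connectivity. We assume that some requirement is positive.

**Failures and cuts.** A *failure set* $X$ consists of fallible points and of pairs of points. The graph $G-X$ is $G$ without these points and edges. A *cut* is a map $\varphi:P\to\{-1,0,1\}$ that vanishes only at fallible points. It *splits* an edge if one end is positive and the other is negative. Its *value* in $G$ is the number of zeros plus the number of split edges. By Menger's theorem, the following are equivalent:

- $u$ and $v$ are $j$-connected in $G$;
- they are connected in $G-X$ for every failure set $X$ with $|X|<j$ and $u,v\notin X$;
- every cut with $\varphi(u)=1$ and $\varphi(v)=-1$ has value at least $j$.

The second condition gives the *replacement rule*: if $G$ is feasible, and every edge of $G$ either belongs to $G'$ or has $k$-connected ends in $G'$, then $G'$ is feasible.

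**Definition 2. (Blueprints)** *A* blueprint *$H=(E,Z)$ consists of a set $E$ of* plain *edges and a set $Z$ of* trunk *edges on $P$. Its* hubs *are the connected components of $(P,Z)$. Its* closure *$\overline H$ is the simple graph consisting of $E$ and all pairs that lie in a common hub. The blueprint is* feasible *if $\overline H$ is. We put*
$$\operatorname{price}(H)=c(E)+k(k+1)\,c(Z).$$

**Lemma 3.** *From a feasible blueprint $H$ one can construct in linear time a feasible graph of cost at most $\operatorname{price}(H)$.*

*Proof.* Keep the plain edges. List the points of each hub as $q_1,\dots,q_t$ in depth-first order, so that $\sum_i|q_iq_{i+1}|$ is at most twice the length of its trunk edges. Join $q_i$ and $q_{i'}$ whenever $0<i'-i\le k$. Each gap $q_iq_{i+1}$ is spanned by at most $k(k+1)/2$ new edges, so the triangle inequality gives the cost bound.

If $t\le k+1$, the hub has become a complete graph. Otherwise it has become $k$-vertex-connected, because consecutive survivors are adjacent after fewer than $k$ points are deleted. The replacement rule, applied to $\overline H$, completes the proof. □

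**Normalization.** We may assume that we know a number $D$ with
$$0<D\le \mathrm{OPT}\qquad\text{and}\qquad \operatorname{diam}(P)\le n^3D .$$
Indeed, let $D$ be the least radius such that, whenever $r_{uv}>0$, the ball of radius $D$ around $u$ contains $v$ and at least $r_{uv}+1$ points. Then $D\le\mathrm{OPT}$, since $u$ must reach $v$ and have $r_{uv}$ distinct neighbors. The pairs at distance at most $2D$ form a feasible graph, so $\mathrm{OPT}\le n^2D$. If the pairs at distance at most $n^2D$ form a connected graph, we are done. Otherwise its components are independent instances, which we normalize recursively.

For connectivity types, linear time suffices. Take a point $t$ of largest type, and let $\bar r$ be the largest requirement. Let $D$ be the radius of the smallest ball around $t$ that contains all points of positive type and at least $\bar r+1$ points. Again $D\le \mathrm{OPT}\le n^2D$. Discard the points farther than $n^2D$ from $t$, keeping the original value of $n$.

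We scale so that $D=n^2/\varepsilon$. Hence
$$n^2\le\varepsilon\,\mathrm{OPT}.\tag{1}$$
After a translation, $P\subseteq[0,L)^d$, where $L=\mathcal O(n^5/\varepsilon)$ is the least power of two exceeding $\operatorname{diam}(P)$.

**Partitioning the space.** A *shift* is a vector $a\in\{0,\dots,L-1\}^d$, and a random shift is a uniform one. For $s=1,2,4,\dots,2L$, the *$s$-regions* are the cubes $-a+s(z+[0,1)^d)$ with $z\in\mathbb Z^d$. The regions meeting $P$ form a tree under inclusion. It has $\nu=\mathcal O_\varepsilon(\log n)$ levels, and its leaves are *unit regions*.

For an integer $t$, an edge *crosses* the hyperplane $h=\{x:x_i=t\}$ if its ends $u,v$ satisfy $u_i<t\le v_i$ in some order. Only such hyperplanes are considered. Let $\operatorname{side}(h)$ be the largest power of two $s\le L$ dividing $t+a_i$. It depends only on $a_i$, and for every integer power of two $s\geq 1$,
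$$\Pr[\operatorname{side}(h)\ge s]\le 1/s.\tag{2}$$
Let $S(e)$ be the largest side of a hyperplane crossed by $e$, or 0 if there is none. An edge *leaves* a region if exactly one of its ends lies there. Thus $S(e)$ is also the largest side of a region that $e$ leaves.

Fix an ordering of $P$. The *leader* of a region is its first point, and $\lambda_s(p)$ denotes the leader of the $s$-region containing $p$. The *ladder of height $s$ at $p$* is the path of trunk edges
$$p,\ \lambda_1(p),\ \lambda_2(p),\ \lambda_4(p),\ \dots,\ \lambda_s(p),$$
with repetitions omitted. Its length is at most $2\sqrt d\,s$. If a ladder edge leaves a region $R$, then its end in $R$ is the leader of a region containing $R$, and hence the leader of $R$.

**Definition 4. ($b$-light blueprints)** *The* ports *of a region $R$ in a blueprint are the leader of $R$ and the ends in $R$ of all plain and trunk edges leaving $R$. A blueprint is* $b$-light *if every region has at most $b$ ports, and the edges inside each unit region are exactly the trunk edges from its leader to its other points.*

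Adding ladders to a $b$-light blueprint creates no new ports, so the blueprint stays $b$-light.

## 3 $\{0,1,\dots,k\}$-Connectivity Problem

Our scheme for requirements $r_{uv}=\min\{r_u,r_v\}$ has three steps.

**Lightening:** Show that an optimal graph can be turned into a feasible $\mathcal O_\varepsilon(1)$-light blueprint of nearly the same expected price. This step belongs to the analysis only.

**Searching:** Find a feasible blueprint that is nearly as cheap.

**Expansion:** Turn this blueprint into a graph by Lemma 3.

Sections 3.1 and 3.2 apply to arbitrary pairwise requirements. We fix an optimal graph $G^*$, independently of the shift.

### 3.1 Sparsity of Optimal Networks

**Lemma 5.** *There is a constant $\mu=\mu(d,k)$ such that, for every $s>0$ and every ball of radius $s$, at most $\mu$ edges of $G^*$ with length in $(s/2,s]$ have an end in the ball.*

*Proof.* These edges lie in the concentric ball of radius $2s$. Partition it into $\mathcal O(1)$ pieces of diameter less than $s/(4k)$. Each of the edges joins two different pieces, so it suffices to show that at most $k^2$ of them join any two pieces.

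By König's edge-coloring theorem, a bipartite graph with more than $k^2$ edges contains $k+1$ edges $u_0v_0,\dots,u_kv_k$ that form a matching or a star. Here all $u_i$ lie in one piece and all $v_i$ in the other. Delete $u_0v_0$, and add the edges $u_0u_i$ and $v_0v_i$, omitting loops and edges already present. The added cost is less than $s/2<|u_0v_0|$. The $k$ paths $u_0u_iv_iv_0$, $1\le i\le k$, are internally disjoint. By the replacement rule the new graph is feasible, which contradicts optimality. □

### 3.2 Lightening

**Lemma 6.** *For some $b=\mathcal O(\varepsilon^{-d}\log(1/\varepsilon))$, one can assign to every shift a feasible $b$-light blueprint $H$ such that, for a random shift,*
$$\mathbf E[\operatorname{price}(H)]\le(1+\mathcal O(\varepsilon))\,\mathrm{OPT}\qquad\text{and}\qquad \mathbf E\Big[\sum_{e\in H}S(e)\Big]=\mathcal O(\nu)\,\mathrm{OPT}.$$

*Proof.* For $e\in G^*$, let $\ell(e)$ be the least power of two that is at least $\max\{1,|e|\}$. Then $\ell(e)\le L$, and $e$ crosses at most $d\,\ell(e)$ hyperplanes. By (1), $\sum_e\ell(e)\le3\,\mathrm{OPT}$. Order the edges by nondecreasing $\ell$, independently of the shift.

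*Construction.* Call $e$ *dominated* if $\ell(e)=1$, or if some $f\in G^*$ with $\ell(f)\ge\ell(e)/\varepsilon$ has an end within distance $\ell(e)$ of an end of $e$. Call $e$ *short* if $\ell(e)\le\varepsilon S(e)$.

For a hyperplane $h=\{x_i=t\}$, let $\mathcal D_h$ be the system of regions obtained by replacing $a_i$ with $-t$. It does not depend on $a_i$. For $s\le\operatorname{side}(h)$, its $s$-regions are the actual $s$-regions. For $e$ crossing $h$, let $\tau(e,h)$ be the least power of two $s\in[\ell(e),L]$ such that some earlier edge of $G^*$ has its ends in the same two $s$-regions of $\mathcal D_h$ as $e$. Put $\tau(e,h)=\infty$ if there is no such $s$.

Call $e$ *diverted* if $\tau(e,h)\le\varepsilon\operatorname{side}(h)$ for some $h$ that it crosses. In that case fix such an $h$ and a corresponding earlier edge $f$. The edge $f$ also crosses $h$, and $\ell(f)\le\ell(e)\le\varepsilon\operatorname{side}(h)$. So both $e$ and $f$ are short.

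Start with the ladders of height 1 at all points, and treat each edge $e=uv$ of $G^*$ as follows.

1. If $e$ is neither dominated nor short, make it a plain edge, unless it lies inside a unit region.
2. If $e$ is diverted, add ladders of height $\tau(e,h)$ at the ends of $e$ and of $f$.
3. Otherwise, add ladders of height $\ell(e)$ at $u$ and $v$. If their tops $\lambda_{\ell(e)}(u)$ and $\lambda_{\ell(e)}(v)$ differ, join them by a trunk edge, the *bridge* of $e$.

*Feasibility.* In case 3, the ends of $e$ lie in one hub. In case 2, each end of $e$ shares a hub with an end of $f$, and $f$ is an earlier edge falling under case 2 or 3. By induction, the ends of $e$ again lie in one hub. Hence $\overline H\supseteq G^*$.

*Price.* The plain edges cost at most OPT, and the initial ladders cost $\mathcal O(n)$. By Lemma 5, each end of an edge $f$ dominates at most $\mu$ edges with any given value $\ell\in[2,\varepsilon\ell(f)]$. Therefore
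$$\sum_{e\text{ dominated}}\ell(e)\le n^2+4\mu\varepsilon\sum_f\ell(f)=\mathcal O(\varepsilon)\,\mathrm{OPT}.$$
By (2), an edge is short with probability at most $d\varepsilon$. Case 3 adds length $\mathcal O(\ell(e))$ for each of its edges, so its expected total is $\mathcal O(\varepsilon)\,\mathrm{OPT}$.

For case 2, fix an edge $e$ and a hyperplane $h=\{x_i=t\}$ that it crosses. Condition on all coordinates of the shift except $a_i$. This fixes $\tau=\tau(e,h)$. If $\tau$ is finite, the pair $(e,h)$ causes four ladders of height $\tau$ with probability at most $\varepsilon/\tau$, by (2). Its expected contribution is thus $\mathcal O(\varepsilon)$. There are at most $3d\,\mathrm{OPT}$ such pairs. This proves the first bound.

*The second bound.* The same estimates show that the heights of all ladders sum to $\mathcal O(\varepsilon)\,\mathrm{OPT}$ in expectation. The values of $S$ along a ladder sum to at most its height. The bridge of $e$, when present, has the same value of $S$ as $e$. Finally, (2) gives $\mathbf E[S(e)]\le d\,\ell(e)\,\nu$ for every $e\in G^*$.

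*Ports.* Fix an $s$-region $R$. Ladders contribute only its leader.

A plain edge $e$ leaving $R$ is not short, so $\ell(e)>\varepsilon s$. Partition $R$ into $\mathcal O(\varepsilon^{-d})$ pieces of diameter at most $\varepsilon s$, and consider the plain edges that leave $R$ from one piece. None is dominated, so their values of $\ell$ differ by a factor less than $1/\varepsilon$. By Lemma 5 there are at most $\mu\log_2(1/\varepsilon)$ of them.

Now suppose that the bridge of $e$ leaves $R$. If $\ell(e)>\varepsilon s$, its end in $R$ is the leader of a $\max\{1,\varepsilon s\}$-region inside $R$. There are at most $\varepsilon^{-d}$ such points.

If $\ell(e)\le\varepsilon s$, then $e$ itself leaves $R$, and so it crosses a hyperplane of side at least $s$. Two such edges cannot have their ends in the same two $\varepsilon s$-regions, since the later one would be diverted and have no bridge. These two regions touch, and one of them lies in $R$. So there are at most $3^d\varepsilon^{-d}$ such bridges. Adding the counts gives the bound on $b$. □

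*Remark 7.* A leader may have many trunk edges and may be a cut vertex of $(P,E\cup Z)$. This resembles the obstacle in [16, Remark 8]. Here it does no harm, because trunk edges only specify which points form a hub. Lemma 3 rebuilds every hub, and its factor $k(k+1)$ is paid on an expected length of only $\mathcal O(\varepsilon)\,\mathrm{OPT}$. ♠

### 3.3 Searching

The closure of a light blueprint can have many edges leaving a region. Its small cuts nevertheless have summaries of constant size.

Let $H$ be a blueprint on the points of a region $R$. Fix a list of at most $b$ distinct points of $R$, again called ports, at which further edges may be attached. A hub of $H$ is *open* if it contains a port. The *trace* of a cut of $P\cap R$ records:

1. the signs of the ports, and which ports share a hub;
2. for each open hub, its numbers of positive and of negative points;
3. for each two distinct open hubs, the number of split plain edges between them;
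4. the number of zeros plus the number of split edges of $\overline H$ with an end in a hub that is not open.

Ports are named by their positions in the list, and every count is truncated at $k$. There are $2^{\mathcal O(b^2)}$ possible traces. Let $\theta=\mathcal O_\varepsilon(1)$ be the number of sets of traces.

**Lemma 8.** *The trace of a cut determines its value in $\overline H$, truncated at $k$. Suppose further that $H$ arises from blueprints in the children of $R$ by adding edges between ports of different children, and that the ports of $R$ are among theirs. Then the trace of a cut can be computed from the traces of its restrictions to the children, given the positions of the new edges and of the new ports.*

*Proof.* The value is the sum of item 4, the counts in item 3, and, for each open hub, the product of its two counts in item 2.

For the second claim, observe that a hub that is not open never changes, nor do the edges at its points. Start by adding up the children's items 4. A new plain edge increases a count in item 3 if it is split, which item 1 tells us. A new trunk edge may merge two open hubs. We then add their counts in items 2 and 3 and discard the count of plain edges between them, as those edges now lie inside a hub. Finally, when a hub ceases to be open, its product and its counts in item 3 move to item 4. Only sums and products of nonnegative integers occur, and these are compatible with truncation. □

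Write $T$ for the set of traces of all cuts of $P\cap R$. For $W\subseteq P\cap R$, write $T(W)$ for the set of traces of cuts that are positive at *some* point of $W$. For a set $\mathcal A$ of traces, $-\mathcal A$ is obtained by reversing signs.

Superscripts will refer to the children of $R$. For $\mathcal A\subseteq T^i$, let $\langle\mathcal A\rangle$ be the set of traces that Lemma 8 produces from a member of $\mathcal A$ and arbitrary members of the sets $T^{i'}$, $i'\neq i$. Define $\langle\mathcal A,\mathcal B\rangle$ likewise when $\mathcal A$ and $\mathcal B$ belong to two different children.

A unit region of a light blueprint is a single hub. There a trace depends only on the signs of the ports and on the truncated number of points of each sign. Suppose that we want all traces with prescribed signs at up to two points. Among the other non-port points, it suffices to keep $3k$ fallible and $3k$ non-fallible ones, or all of a kind if there are fewer. Indeed, among $3k$ points some sign occurs $k$ times, and further points can repeat it. Among more than $3k$ points some sign occurs more than $k$ times, and one such point can be dropped. So each such set of traces is found by an enumeration of constant size.

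**Lemma 9.** *Let $r_{uv}=\min\{r_u,r_v\}$, and fix a shift. In time $n(\log n)^{\mathcal O_\varepsilon(1)}$ one can find a feasible blueprint whose price is at most*
$$\operatorname{price}(H)+\mathcal O\Big(n^2+\frac\varepsilon\nu\sum_{e\in H}S(e)\Big)$$
*for every feasible $b$-light blueprint $H$.*

*Proof.* Let $\delta$ be the largest power of two not exceeding $\varepsilon/\nu$. The *location* of a port of an $s$-region is the $\max\{1,\delta s\}$-region containing it. When an edge $e$ is added between ports of two sibling regions, we charge the largest distance between their locations in place of $|e|$. This overestimates $|e|$ by $\mathcal O(1+\delta S(e))$. Edges inside unit regions are charged exactly.

For $1\le j\le k$, let $P_j=\{p:r_p\ge j\}$. The *state* of a blueprint in $R$ consists of the locations of its ports, the set $T$, and two sets for each $j$:

- $\Gamma_j=T(P_j\cap R)$;
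- $\Pi_j$, the traces of cuts that are positive at one point of $P_j\cap R$ and negative at another.

Given the children's states, the new edges, and the new ports, the locations are determined, and
$$T=\langle T^1\rangle,\qquad \Gamma_j=\bigcup_i\langle \Gamma^i_j\rangle,\qquad \Pi_j=\bigcup_i\langle\Pi^i_j\rangle\ \cup\ \bigcup_{i\ne i'}\langle \Gamma^i_j,-\Gamma^{i'}_j\rangle .$$
We try all such combinations bottom-up. For each state we keep a blueprint of least charged price, represented by pointers to the children. In a unit region, points of equal type and fallibility are interchangeable, so only constantly many port lists and prescribed points need to be tried.

At the root, a blueprint is feasible exactly when, for every $j$, all traces in $\Pi_j$ have value at least $j$. We return the one of least charged price. Every $b$-light blueprint can be built by the steps above and has at most $n^2$ edges, which gives the bound on the price.

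There are at most $n\nu$ regions meeting $P$. Each has $\mathcal O_\varepsilon(\delta^{-db})$ states and at most $2^d$ children. The time bound follows. □

### 3.4 Polynomial-Time Approximation Scheme for Connectivity Types

Normalize the instance, choose a random shift, and apply Lemma 9 followed by Lemma 3. By Lemma 6 and (1), the expected cost of the output is at most $(1+\mathcal O(\varepsilon))\,\mathrm{OPT}$. This proves our first theorem.

**Theorem 10.** *Let $d$, $k$, and $\varepsilon>0$ be constants. For instances of Definition 1 given by types $r_v\in\{0,\dots,k\}$, with $r_{uv}=\min\{r_u,r_v\}$, a randomized algorithm running in time $n(\log n)^{\mathcal O_\varepsilon(1)}$ always returns a feasible simple graph on $P$. Its expected cost is at most $(1+\varepsilon)\,\mathrm{OPT}$.* □

## 4 Pairwise Requirements

Now let the requirements be arbitrary numbers in $\{0,\dots,k\}$. For a region $R$ and $1\le j\le k$, put
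$$U_j(R)=\{u\in P\cap R:\ r_{uv}\ge j\text{ for some }v\notin R\}.$$
Storing $T(\{u\})$ for each $u\in U_j(R)$ could require exponentially many states. Instead, we store $T(W)$ for a *pool* $W$ of points near $u$, shared among many points $u$. The dynamic program then enforces the requirements of $u$ for every member of its pool. We show that this stronger condition is cheap to meet.

### 4.1 Pooling

Put
$$\beta=2k^3b\,\theta,\qquad m=\lceil\beta\nu/\varepsilon\rceil+2^{d+1}b=\mathcal O_\varepsilon(\log n).$$
For a unit region let $\sigma(R)=1$. For any other region, let $\sigma(R)$ be the least power of two $\sigma$ such that $\sigma\ge\sigma(R')$ for all children $R'$ and $U_1(R)$ meets at most $m$ of the $\sigma$-regions. It is at most the side of $R$. The *blocks* of $U_j(R)$ are its nonempty intersections with the $\sigma(R)$-regions. There are at most $m$ blocks, and they depend only on the input and the shift.

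A *marking* selects a set $M_j(R)\subseteq U_j(R)$ of at most $\beta$ points for every $R$ and $j$. It determines pools $W_j(u,R)$ for $u\in U_j(R)$, bottom-up. The *old pool* of $u$ is $\{u\}$ if $R$ is a unit region. Otherwise it is $W_j(u,R')$, where $R'$ is the child containing $u$. Then:

- if $u\in M_j(R)$, the pool $W_j(u,R)$ is the old pool of $u$;
- otherwise, it is the union of the old pools of all points in the block of $u$.

By induction, $W_j(u,R)$ contains $u$ and lies in the $\sigma(R)$-region of $u$.

A feasible blueprint $H$ is *safe* for a marking if the following holds. Whenever $r_{uv}\ge j$ and $u,v$ lie in distinct sibling regions $R',R''$, every point of $W_j(u,R')$ is $j$-connected in $\overline H$ to every point of $W_j(v,R'')$.

To achieve safety we use a transitive substitute for $j$-connectivity. A point $y$ is *$j$-tied* to a set $A$ in $G$ if, for every failure set $X$ with $|X|<j$ and $y\notin X$, the component of $y$ in $G-X$ meets $A$. Every point of $A$ is $j$-tied to $A$. If $y$ is $j$-tied to $A$, then directly from the definitions:

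- **(a)** if all points of $A$ are $j$-tied to $A'$, so is $y$;
- **(b)** if all points of $A$ are $j$-connected to a point $v\notin A\cup\{y\}$, so is $y$.

**Lemma 11.** *If all points of $Y$ are $j$-tied to $A$ in $G$, then they are all $j$-tied to some set $Y_0\subseteq Y$ with $|Y_0|\le(2j-1)|A|$.*

*Proof.* Choose an inclusion-minimal $Y_0\subseteq Y$ to which all points of $Y$ are $j$-tied. By (a), no $y\in Y_0$ is $j$-tied to $Y_0\setminus\{y\}$. So there is a cut $\varphi_y$ of value less than $j$ whose positive set $C_y$ satisfies $C_y\cap Y_0=\{y\}$. Choose it with $C_y$ inclusion-minimal. Since $y$ is $j$-tied to $A$, the set $C_y$ meets $A$.

Any two cuts satisfy
$$\operatorname{val}(\min\{\varphi,\psi\})+\operatorname{val}(\max\{\varphi,\psi\})\le\operatorname{val}(\varphi)+\operatorname{val}(\psi).$$
Indeed, zeros contribute equally to both sides. An edge $pq$ contributes $\max\{0,|\varphi(p)-\varphi(q)|-1\}$, which is a convex function of the difference and hence submodular.

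Let $y\ne z$ in $Y_0$ satisfy $\varphi_y(z)\ne0\ne\varphi_z(y)$, so that both values are $-1$. Apply the inequality to $\varphi_y$ and $-\varphi_z$. Negation preserves values, so one of the cuts $\min\{\varphi_y,-\varphi_z\}$ and $\min\{\varphi_z,-\varphi_y\}$ has value less than $j$. By symmetry assume it is the first. Its positive set contains $y$ and lies in $C_y\setminus C_z$. By minimality, $C_y\cap C_z=\emptyset$.

Now suppose that a point of $A$ lies in $C_y$ for $t$ different points $y\in Y_0$. Of any two of these points, one is a zero of the other's cut. Each cut has at most $j-1$ zeros, so $\binom t2\le t(j-1)$, that is, $t\le2j-1$. Summing over $A$ proves the lemma. □

**Lemma 12. (Pooling)** *For every shift and every feasible $b$-light blueprint $H$, there are a marking and a $b$-light blueprint $H'$, safe for that marking, with $\operatorname{price}(H')\le(1+\mathcal O(\varepsilon))\operatorname{price}(H)$.*

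*Proof.* We obtain $H'$ by adding ladders to $H$. This preserves $b$-lightness and only enlarges the closure. We may therefore treat $j=1,\dots,k$ one after another.

Fix $j$ and process the regions in order of increasing side. Let $W(u)$ be the most recently defined pool of $u$, initially $\{u\}$. We maintain the following invariant.

> If $r_{uv}\ge j$ and no processed region contains both $u$ and $v$, then every point of $W(u)$ is $j$-connected to every point of $W(v)$ in the current closure.

It holds initially because $H$ is feasible. Applied just before the smallest region containing $u$ and $v$ is processed, it gives safety.

Consider the step that processes $R$. Let $G$ be the closure at the start of the step, and let $U=U_j(R)$. For a block $I$, let $Y(I)$ be the union of the old pools of its points.

*Anchors.* Form a set $A$ by taking each port of $R$ together with $k-1$ other points of its hub, or the whole hub if it is smaller. Here we mean hubs of the entire current blueprint. Then $|A|\le kb$. We claim that every $w\in Y(I)$ is $j$-tied to $A$ in $G$.

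By the invariant, $w$ is $j$-connected to some $v\notin R$. Let $|X|<j$ and $w\notin X$. Take a path from $w$ to $v$ in $G-(X\setminus\{v\})$, and let $pq$ be its first edge leaving $R$, with $p\in R$. Then $w$ reaches $p$ in $G-X$. If $pq$ is a plain edge, then $p$ is a port and lies in $A$. Otherwise the hub of $p$ has a trunk edge leaving $R$, so it contains a port. Then $p$ either lies in $A$ or has $k$ neighbors in $A$, and $X$ cannot cut it off from all of them. This proves the claim.

*Classes.* For $u\in U$, let $N(u)$ be the set of points outside $R$ that are $j$-connected to $u$ in $G$. By repeated use of Lemma 8, the truncated value of a cut of $P$ depends only on its trace in $R$ and its signs outside $R$. So $N(u)$ is determined by the set $T(\{u\})$, taken in the part of the current blueprint inside $R$. Thus $U$ falls into at most $\theta$ classes on which $N$ is constant.

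*New ladders.* For each class $K$, perform rounds $t=1,\dots,j$. Let $K_t$ be the set of points of $K$ not marked in earlier rounds of this step. Let $Y^t$ be the union of the sets $Y(I)$ over all blocks $I$ meeting $K_t$. Lemma 11, applied in $G$, gives a set $Y^t_0\subseteq Y^t$ of at most $2k^2b$ points to which all of $Y^t$ is $j$-tied.

For each $y\in Y_0^t$, take the block $I$ with $y\in Y(I)$ and choose a point $f_t(y)\in I\cap K_t$. Mark $f_t(y)$, and add ladders of height $\sigma(R)$ at $y$ and at $f_t(y)$. The two points lie in one $\sigma(R)$-region, so they now share a hub.

Let $M_j(R)$ consist of all points marked in this step. We have marked at most $\theta\cdot k\cdot2k^2b=\beta$ points and added at most $2\beta$ ladders.

*The invariant is preserved.* Marked points keep their pools. Let $u$ be an unmarked point with class $K$ and block $I$, so that its new pool is $Y(I)$. We show that every $w\in Y(I)$ is $j$-tied to $K$ in the new closure.

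Let $|X|<j$ and $w\notin X$. Since $u\in K_t$ for all $t$, we have $w\in Y^t$ for all $t$. Hence, after $X$ fails, $w$ still reaches some $y_t\in Y^t_0$ for each $t$. If some $y_t$ lies in $K$, we are done. Otherwise, note that the $j$ points $f_t(y_t)\in K$ are distinct, as they were marked in different rounds. The $j$ closure edges $y_tf_t(y_t)$ are then distinct as well. For some $t$, the set $X$ contains neither this point nor this edge, and so $w$ reaches $K$.

By (b), $w$ is now $j$-connected to every point of $N(u)$. Let $v\notin R$ satisfy $r_{uv}\ge j$. The pool $W(v)$ lies outside $R$, since no larger region has been processed. The invariant before the step and $u\in W(u)$ give $W(v)\subseteq N(u)$. So the invariant holds after the step.

*Price.* Let $c_R$ be the total length of the plain and trunk edges of the original blueprint $H$ with both ends in $R$. We claim that
$$\sigma(R)=1\qquad\text{or}\qquad\sigma(R)\le2^{d+3}c_R/m.\tag{3}$$
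If $\sigma(R)=\sigma(R')$ for a child $R'$, this follows by induction from $c_{R'}\le c_R$.

Otherwise, if $\sigma=\sigma(R)>1$, the set $U_1(R)$ meets more than $m$ regions of side $\sigma/2$. Grouping these regions by the parities of their indices, we find more than $m/2^d$ points of $U_1(R)$ at mutual distance at least $\sigma/2$. Since $H$ is feasible, each of them is joined to a port of $R$ by a path of $H$ inside $R$. The open balls of radius $\sigma/4$ around them are disjoint, and at most $b$ of these balls contain a port. Each remaining ball contains a part of such a path of length at least $\sigma/4$. Hence
$$c_R\ge(m/2^d-b)\,\sigma/4\ge m\sigma/2^{d+3},$$
which proves (3).

Ladders of height 1 are already present. By (3), the ladders added for $R$, over all $j$, have price $\mathcal O(\beta c_R/m)$. On each level of the tree, the numbers $c_R$ sum to at most $\operatorname{price}(H)$. The total increase is therefore $\mathcal O(\beta\nu/m)\operatorname{price}(H)=\mathcal O(\varepsilon)\operatorname{price}(H)$. □

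### 4.2 Dynamic Programming for Pairwise Requirements

**Lemma 13.** *For a given shift, one can find in time $n^{\mathcal O_\varepsilon(1)}$ a feasible blueprint whose price is at most that of every $b$-light blueprint that is safe for some marking.*

*Proof.* We modify the program of Lemma 9. A state now lists the ports themselves, and edges are charged their true lengths. The state also contains $T$ and, for each $j$, a set $\Pi_j$ of traces and a map $g_j$ from $U_j(R)$ to sets of traces.

In a unit region, try every port list and put $g'_j(u)=T(\{u\})$. Let $\Pi_j$ consist of the traces of cuts with $\varphi(u)=1$ and $\varphi(v)=-1$ for some $u,v\in R$ with $r_{uv}\ge j$.

In any other region, try all states of the children, all sets of new edges, and all port lists. Writing $i(u)$ for the child containing $u$, put
$$g'_j(u)=\langle g_j^{i(u)}(u)\rangle,\qquad \Pi_j=\bigcup_i\langle\Pi_j^i\rangle\ \cup\bigcup_{\substack{u,v\in R,\ r_{uv}\ge j\\ i(u)\ne i(v)}}\big\langle g_j^{i(u)}(u),\,-g_j^{i(v)}(v)\big\rangle .$$

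In both cases, then try all sets $M_j\subseteq U_j(R)$ of at most $\beta$ points. For $u\in M_j$ put $g_j(u)=g'_j(u)$. For every other $u$, let $g_j(u)$ be the union of the sets $g'_j(u')$ over the block of $u$. Keep a cheapest blueprint for each state. At the root, accept a state if, for every $j$, all traces in $\Pi_j$ have value at least $j$. Return a cheapest accepted blueprint.

A run of this program specifies a blueprint and a marking. By induction, $g_j(u)=T(W_j(u,R))$. Consequently, at the root, $\Pi_j$ consists exactly of the traces of cuts with $\varphi(w)=1$ and $\varphi(w')=-1$, where either

- $w,w'$ lie in one unit region and $r_{ww'}\ge j$, or
- $w\in W_j(u,R')$ and $w'\in W_j(v,R'')$ for distinct siblings $R'\ni u$ and $R''\ni v$ with $r_{uv}\ge j$.

Every point lies in its own pool. So a run is accepted exactly when its blueprint is feasible and safe for its marking. Every $b$-light blueprint, with every marking, arises from a run. The transitions and their prices depend only on the states, so nothing is lost by keeping one cheapest blueprint per state.

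The map $g_j$ is specified by $M_j$ and by one set of traces for each marked point and each block. The number of states of a region is therefore at most
$$(n+1)^b\,\theta^{k+1}\big((n+1)^\beta\,\theta^{\beta+m}\big)^k=n^{\mathcal O_\varepsilon(1)},$$
because $m=\mathcal O_\varepsilon(\log n)$. The time bound follows. □

By Lemma 6, some shift admits a feasible $b$-light blueprint of price at most $(1+\mathcal O(\varepsilon))\,\mathrm{OPT}$. By Lemma 12, the same shift admits a safe one with a bound of the same form. There are only $L^d=n^{\mathcal O_\varepsilon(1)}$ shifts. We run Lemma 13 on all of them and apply Lemma 3 to the cheapest result. This proves our main theorem.

**Theorem 14.** *Let $d$, $k$, and $\varepsilon>0$ be constants. Given a set $P$ of $n$ points in $\mathbb R^d$, any set of fallible points, and arbitrary requirements $r_{uv}\le\min\{k,n-1\}$, a deterministic algorithm finds in time $n^{\mathcal O_\varepsilon(1)}$ a feasible simple graph on $P$ of cost at most $(1+\varepsilon)\,\mathrm{OPT}$.*

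*In particular, for constant $d$ and $k$, the vertex-, edge-, and element-connected versions of the Euclidean survivable network design problem each have a PTAS.* □

## 5 Extensions

1. Both theorems hold for every $\ell_p$ norm on $\mathbb R^d$, $1\le p\le\infty$. The proofs use only the norm axioms and $\|x\|_\infty\le\|x\|_p\le d\|x\|_\infty$, with $d$ in place of $\sqrt d$.

2. Theorem 14 also gives a PTAS for pairwise edge-connectivity requirements at most $k$ in multigraphs, for constant $d$ and $k$. Let $D'$ be the largest distance between two points with a positive requirement between them. Place $k$ new points without requirements within distance $\varepsilon D'/(kn)^2$ of each input point. An optimal multigraph has multiplicities at most $k$. It becomes a feasible simple graph if we make each group of $k+1$ points complete and replace parallel edges by a matching between groups. Conversely, contracting the groups preserves edge-connectivity. Each direction adds $\mathcal O(\varepsilon D')$ to the cost, and $D'$ is a lower bound on the optimum.

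3. Some restriction on the dimension is necessary unless P = NP, already for biconnected spanning subgraphs [14]. We do not know whether the bound on $k$ can be removed from Theorem 14. Nor do we know whether its exponent, which our proof makes doubly exponential in a polynomial of $1/\varepsilon$, can be made independent of $\varepsilon$.
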